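# Generalized Programming Can Need √k Observations to Keep k Recourse Estimates Accurate

Claude

*Autonomous unpublished manuscript*

## FOREWORD

Generalized programming can solve a stochastic program with recourse from accurate estimates of the expected costs at its grid points. This paper asks how many observations such accuracy requires when recourse costs lie in $[0,1]$.

For $k$ points fixed in advance, $O(\varepsilon^{-2}\log k)$ observations give accuracy $\varepsilon$. We construct programs on which the algorithm itself, with exact subproblems and fixed tie-breaking, forces every estimator to use $\Omega(\sqrt k/\varepsilon)$ observations. For fixed small $\varepsilon$ this is optimal up to logarithmic factors. The programs have $O(k)$ first-stage variables but exponentially many second-stage constraints. The construction also gives an unconditional $\sqrt k$ lower bound for Bayesian adaptive data analysis on unrestricted finite domains.

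A second theorem allows the points to be chosen with knowledge of the distribution. In dimension $n\ge C\log(k/\varepsilon)$, the number of observations must then be $\Omega(\min\{\sqrt k/\varepsilon,\ n/\varepsilon^2\})$.

## CONTENTS

1. Introduction
2. A Conceptual Algorithm and Its Sample Size
3. Extension

References

## 1. INTRODUCTION

Gaivoronski and Nazareth [8] showed that generalized programming (see Dantzig [3]) can work with sampled costs. Their convergence theorem asks that the errors at the newest grid point, and at the points used by the master, tend to zero. It does not say how many observations this takes. We study that question for the problem

$$\text{minimize }\ \langle c,x\rangle+Q(x)\quad\text{s.t.}\quad Ax=b,\ \ x\in X, \tag{1.1a}$$

where

$$Q(x)=E_wQ(x,w),\qquad Q(x,w)=\min_{y\ge0}\{\langle q,y\rangle\mid Wy\ge h(w)-Tx\}. \tag{1.1b}$$

Here $X\subset R^{n_1}$ is a polytope, $A$ has $m_1$ rows, and only $h$ is random. Given grid points $x^1,\dots,x^i$ and estimates $Q_i^j$ of $Q(x^j)$, the method alternates between two problems.

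**Master:**

$$\text{minimize }\sum_{j=1}^i(\langle c,x^j\rangle+Q_i^j)\lambda_j\quad\text{s.t.}\quad\sum_j(Ax^j)\lambda_j=b,\quad\sum_j\lambda_j=1,\quad\lambda\ge0. \tag{1.2}$$

**Subproblem:** With $\pi^i$ the optimal multipliers of the first $m_1$ rows of (1.2),

$$\underset{x\in X}{\text{minimize}}\ \ \langle c-A^T\pi^i,x\rangle+Q(x). \tag{1.3}$$

If one sample serves the whole run, its errors affect the prices, and the prices determine where it is used next. Feedback of this kind is the subject of adaptive data analysis (Dwork et al. [5]). At fixed accuracy, about $\sqrt k$ observations suffice for $k$ adaptively chosen expectations (Bassily et al. [1]). Against a suitable adversary, order $\sqrt k/\varepsilon$ is necessary (Steinke & Ullman [15], following Hardt & Ullman [10]). The dependence on $\varepsilon$ is studied further by Lyu & Talwar [13] and Gribelyuk et al. [9].

There are two reasons to hope that generalized programming needs far fewer observations.

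a) The adversary of [10, 15] knows the distribution and keeps secrets from the estimator. Generalized programming is a deterministic procedure known to the estimator, which can look ahead before it reports anything. Elder [6] proposed a Bayesian model in which the two sides share a prior, and asked whether the nonadaptive sample size can be attained there. He proved a bound of roughly $k^{1/4}$ for a large but restricted family of estimators. Nissim, Stemmer & Tsfadia [14] treat computationally bounded estimators under public-key assumptions. Livni [12] gives a bound for gradient descent under additional conditions on the estimator. We know of no earlier bound polynomial in $k$ that holds for all estimators when the questioner has no private information.

b) All the quantities estimated are values of one convex function of $n$ variables. Estimating it everywhere can take order $n/\varepsilon^2$ observations (compare Feldman [7]). One might expect to do much better at polynomially many points.

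Both hopes fail in the worst case. Section 2 states the algorithm and proves two lower bounds, which address a) and b) in turn. Section 3 carries the first over to adaptive estimation in general and discusses the limitations.

Both proofs use the correlation scores of fingerprinting codes (Tardos [16]; Bun, Steinke & Ullman [2]), together with the removal of high-scoring observations as in [15]. What is new in the first proof is that removal is built into the distribution by a public rule, and is analysed through the posterior. In the second, rejection sampling makes the removal possible in few dimensions.

## 2. A CONCEPTUAL ALGORITHM AND ITS SAMPLE SIZE

Assume $0\le Q(x,w)\le1$ on $X$. An *estimator* is any measurable, possibly randomized, procedure that supplies the numbers in Step 2 below. It knows the fixed data of (1.1), the algorithm, all observations in full, and the run so far. Its computing time is unlimited.

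**Step 1 (Start).** Take $m_1+1$ points of $X$ with $b\in\operatorname{int\,co}\{Ax^j\}$. Draw independent observations $w^1,\dots,w^N$. Put $i=m_1+1$.

**Step 2 (Estimate).** Obtain $Q_i^j\in[0,1]$ for $j\le i$. Earlier estimates may be revised.

**Step 3 (Master).** Solve (1.2), obtaining $\pi^i$ and $\Lambda^i=\{j:\lambda_j>0\}$.

**Step 4 (Subproblem).** Let $x^{i+1}$ solve (1.3). If some vertex of $X$ is optimal, take the first such vertex in a fixed order.

**Step 5 (Repeat).** Increase $i$ by one and return to Step 2.

The error controlled by assumption 2 of [8, Theorem 1] is

$$\varepsilon_i=\max\{|Q_i^j-Q(x^j)|:\ j\in\Lambda^i\cup\{i\}\}. \tag{2.1}$$

We use one recourse function throughout, a variant of the construction in [7]. Choose $\Xi\subset\{0,1\}^n$ with $|\Xi|\ge e^{n/8}$ and pairwise Hamming distances at least $n/4$. Greedy selection gives such a set, since by Hoeffding's inequality a ball of radius $n/4$ has at most $2^ne^{-n/8}$ points. For $w\in[0,1]^\Xi$ and $x\in[0,1]^n$ put

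$$Q(x,w)=\min\Big\{y\ge0\ \Big|\ y\ge w_\xi-\frac4n\|x-\xi\|_1\ \text{ for all }\xi\in\Xi\Big\}. \tag{2.2}$$

On the cube $\|x-\xi\|_1$ is affine, so (2.2) has the form (1.1b), with complete recourse. The function $Q(\cdot,w)$ is convex, takes values in $[0,1]$, and is 4-Lipschitz in the maximum norm. It satisfies $Q(\xi,w)=w_\xi$. If $x$ has more than $n$ coordinates, (2.2) is applied to the first $n$.

Below, $c_0$ is a sufficiently small and $C_0$ a sufficiently large positive absolute constant.

**Theorem 1.** *Let $k\ge C_0$ and $0<\varepsilon\le1/100$. There are a program (1.1) with recourse (2.2), $n_1\le3k$ and $m_1<k$, an initial grid, and a prior $\Pi$ on distributions of $w$, with the following property. Suppose that*

1. *the distribution of $w$ is drawn from $\Pi$, and $\Pi$ is known to the estimator;*
2. *$N\le c_0\sqrt k/\varepsilon$.*

*Then, for every estimator,*

$$\mathbf P(\varepsilon_i\le\varepsilon\ \text{ for all } i\le k)\le C_0/\sqrt k. \tag{2.3}$$

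*In particular, for every estimator (2.3) holds under some fixed distribution of $w$.*

The proof has two parts. Lemma 1 shows that a certain descent through a binary tree needs many observations. Lemma 2 makes the master perform this descent.

Let $V$ be the set of words over $\{-1,1\}$ of length less than $K$, and call words of length $K$ *leaves*. Write $v|t$ for the prefix of $v$ of length $t$. Given a distribution $P$ of a vector $z\in\{-1,0,1\}^V$, call a leaf $a$ *$\eta$-admissible* if

$$a_{t+1}\,E_Pz_{a|t}\ge-\eta,\qquad 0\le t<K. \tag{2.4}$$

Following the signs of $\eta$-accurate estimates always leads to such a leaf.

**Lemma 1.** *Let $B$ be a positive integer, $K=B(B+1)$ and $0<\eta\le1/16$. There is a prior on $P$ under which any leaf computed from $N\le B/(4224\eta)$ independent observations of $z$, and independent randomness, is $\eta$-admissible with probability at most $270/B$.*

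The idea is that observations agree with the chosen path more often than the population does. We let an observation turn to zero once its agreement departs too far from a reference value. Admissibility forces the path to keep that reference close to the population's agreement.

**Proof.** We may assume $B\ge270$. Call $t\in\{0,\dots,K-1\}$ a *reference level* if $B+1$ divides $t+1$, and a *coin level* otherwise. There are thus $B$ blocks, each consisting of $B$ coin levels followed by one reference level. A word has the type of its length.

Draw independent parameters $p_v$, uniform on $[-1,1]$, for the coin words. For a word $v$ of length at most $K$ define

$$S(v)=\sum_{\text{coin }t<|v|}v_{t+1}z_{v|t},\qquad D(v)=\sum_{\text{coin }t<|v|}v_{t+1}p_{v|t},\qquad R(v)=B\sum_{\text{reference }t<|v|}v_{t+1}.$$

Say that $z$ is *active* at $v$ if $|S(u)-R(u)|\le6B$ for every prefix $u$ of $v$, including $v$. This condition involves only the entries of $z$ at proper prefixes of $v$. It does not involve $p$.

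Given $p$, take independent signs $\zeta_v$ with means $p_v$, and define $z$ level by level:

- If $z$ is not active at $v$, put $z_v=0$.
- If $z$ is active at a coin word $v$, put $z_v=\zeta_v$.
- If $z$ is active at a reference word $v$, put $z_v=1$ when $S(v)\ge R(v)$ and $z_v=-1$ otherwise.

Let $\mu_p$ be the law of $z$. The entry at the empty word is never zero. Put

$$P_p=16\eta\,\mu_p+(1-16\eta)\,\delta_0,$$

where $\delta_0$ is the point mass at the zero vector. The prior is the law of $P_p$.

*(a) The reference follows the population.* Fix $p$ and an $\eta$-admissible leaf $a$. With $m_v=E_{\mu_p}z_v$, condition (2.4) reads $a_{t+1}m_{a|t}\ge-1/16$. We claim that

$$|D(u)-R(u)|\le4B\quad\text{for every prefix }u\text{ of }a, \tag{2.5}$$

$$a_{t+1}p_{a|t}\ge-1/12\quad\text{at every coin level }t. \tag{2.6}$$

Let $G$ be the event that all partial sums of $a_{t+1}(\zeta_{a|t}-p_{a|t})$ over coin levels have absolute value at most $2B$. The total variance is at most $B^2$, so Kolmogorov's inequality gives $\mathbf P(G)\ge3/4$. On $G$, as long as (2.5) has held, induction along the path shows that $z$ is active and $|S-D|\le2B$.

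Suppose $|D-R|\le3B$ at the start of a block, as it is at the empty word. During the $B$ coin steps we have $|D-R|\le4B$. Let $v$ be the reference word that follows.

If $D(v)-R(v)>2B$, then $z_v=1$ on $G$. Hence $m_v\ge1/2$, the next letter of $a$ must be $1$, and $D-R$ falls by $B$. The case $D(v)-R(v)<-2B$ is symmetric. In the remaining case either letter leaves $|D-R|\le3B$. So the next block also starts with $|D-R|\le3B$, which proves (2.5).

At a coin word $v$ on the path, $m_v=p_v\,\mu_p(z\text{ is active at }v)$. The last factor is at least $3/4$, which gives (2.6).

*(b) Admissible leaves have large $D$.* For a fixed leaf, the $B^2$ variables in (2.6) are independent and uniform on $[-1,1]$. By Markov's inequality applied to $e^{-6D(a)}$, the probability that (2.6) holds and $D(a)\le B^2/12$ is at most

$$e^{B^2/2}\Big(\frac12\int_{-1/12}^\infty e^{-6y}\,dy\Big)^{B^2}=(e/12)^{B^2}\le4^{-B^2}.$$

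There are $2^{B^2+B}$ leaves. Outside an event of probability $2^{B-B^2}$, therefore,

$$D(a)>B^2/12\quad\text{for all }\eta\text{-admissible leaves }a. \tag{2.7}$$

*(c) Each observation contributes little.* Now let $a$ be the leaf computed from $z^1,\dots,z^N$. Let $M$ be the number of nonzero observations. For a coin word $v$, let $n_v$ be the number of observations with $z^j_v\ne0$, and let $Y_v=\sum_jz^j_v$.

For a nonzero observation $z$, let $u$ be the first prefix of $a$ at which it is inactive, or $u=a$ if there is none. One step changes $S-R$ by at most $B$, so $|S(u)-R(u)|\le7B$. If $a$ is admissible, (2.5) gives

$$\sum_{\text{coin }t:\ z_{a|t}\ne0}a_{t+1}(z_{a|t}-p_{a|t})=S(u)-D(u)\le11B.$$

Summing over the observations, we find that admissibility implies

$$2D(a)+\Delta\le11BM,\qquad\text{where}\quad\Delta=\sum_{\text{coin }t}a_{t+1}\big(Y_{a|t}-(n_{a|t}+2)p_{a|t}\big). \tag{2.8}$$

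*(d) The posterior.* Neither activity nor the entries at reference words involve $p$. Hence

$$P_p(z)=\kappa(z)\prod_{\text{coin }v}(1+p_vz_v),$$

where $\kappa(z)$ does not depend on $p$. Condition on all observations and on the auxiliary randomness. This fixes $a$, however it was selected. The $p_v$ remain independent, and $(1+p_v)/2$ has the beta distribution with parameters $1+(n_v\pm Y_v)/2$. Thus $p_v$ has conditional mean $Y_v/(n_v+2)$ and conditional variance at most $1/(n_v+3)$. It follows that $\Delta$ has conditional mean zero and conditional variance at most $B^2(M+2)$.

The variable $M$ is binomial with mean $16\eta N\le B/264$. By Chebyshev's inequality, $M>B/132$ has probability at most $264/B$.

If $M\le B/132$, (2.7) holds and $a$ is admissible, then (2.8) gives $\Delta\le-B^2/12$. Given any sample with $M\le B/132$, this last event has probability at most $144(M+2)/B^2\le3/B$. The three probabilities sum to at most $264/B+3/B+2^{B-B^2}\le270/B$. ∎

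The next construction is in the spirit of earlier encodings of computations in the simplex method, such as Disser & Skutella [4].

**Lemma 2.** *For every $K\ge1$ there are a program (1.1), (2.2) with $m_1=3K$ and $n_1=11K+17$, an initial grid, and a map $z\mapsto w$, with the following properties for every distribution $P$ of $z$.*

*(i) Each of the first $2K$ points produced by Step 4 is a function of the preceding estimates only. These points determine a leaf $a$.*

*(ii) If $\varepsilon_i\le\varepsilon$ for all $i\le5K$, then $a$ is $6\varepsilon$-admissible.*

**Proof.** Form a tree with levels $0,\dots,2K-1$. A word $v\in V$ of length $t$ is a node at level $2t$, with sign $0$. Its children are two *switches* $(v,s)$, with signs $s=\pm1$. If $t+1<K$, the only child of $(v,s)$ is the word $vs$.

Write $s(\nu)$ for the sign of a node $\nu$. Its *row* $r(\nu)$ is the pair consisting of its level and sign. There are $3K$ rows.

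Define linear forms in $\pi\in R^{3K}$ recursively. At the root, $y_\nu(\pi)=\pi_{r(\nu)}$. For a node at level $l\ge1$ with parent $\nu'$, put

$$y_\nu(\pi)=\pi_{r(\nu)}+s(\nu)\,y_{\nu'}(\pi)-(2+2L_{l-1})\sum_{\nu''\text{ proper ancestor of }\nu}\pi_{r(\nu'')}, \tag{2.9}$$

where $L_{l-1}$ is the largest $\ell_1$-norm of a coefficient vector at level $l-1$. Write $y_\nu(\pi)=\langle\pi,g_\nu\rangle$.

We use three kinds of columns, each given as a pair (vector, cost):

- the *null column* $(0,0)$;
- a *starting column* $(e_r,\ H(1+l/(2K)))$ for each row $r$, where $l$ is its level and $e_r$ is the unit vector;
- a *node column* $(g_\nu,\,-1/2)$ for each node $\nu$.

Put $b_r=\delta^{l+1}$ for a row of level $l$. We shall take $\delta>0$ small and $H$ large, both depending only on $K$.

With $n=8(K+2)$, we can give each column its own point $\xi\in\Xi$. Let $X$ be the convex hull of the points $(\xi,\text{vector},\text{cost})$. All of these are vertices of $X$. Let $A$ and $c$ read off the vector and the cost. Put $w_\xi=(1+z_v)/2$ if $\xi$ belongs to a word $v\in V$, and $w_\xi=0$ otherwise. The initial grid consists of the null and starting columns. It satisfies Step 1 when $\delta$ is small.

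Suppose that the $j<2K$ points generated so far form a path from the root. Call their rows *used*. The *candidates* are the children of the last node, or the root if $j=0$. We show that the next point is a candidate.

*The master.* Consider the basis consisting of the null column, the path columns, and the starting columns of the unused rows. Each non-null basic column has entry $1$ in its own row, and its other nonzero entries lie at smaller levels. Back substitution gives a column of level $l$ the weight $\delta^{l+1}+O(\delta^{l+2})$. There are finitely many paths, so for small $\delta$ these weights are always positive with sum less than one. The basis is therefore feasible and nondegenerate.

Let $\hat Q$ denote the current estimates, and let $O(1)$ denote quantities bounded in terms of $K$ alone. The multiplier of the convexity row is $\hat Q(\text{null})$. Each path node satisfies

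$$y_\nu(\pi)=\hat Q(\nu)-\hat Q(\text{null})-1/2. \tag{2.10}$$

These equations are triangular and involve only used rows. Hence $\pi=H\pi^\circ+O(1)$, where $\pi_r^\circ=0$ on used rows and $\pi_r^\circ=1+l/(2K)$ on an unused row of level $l$.

The only nonbasic columns in the master are the starting columns of used rows. Their reduced costs are positive for large $H$. So this basis gives the unique primal solution and, by nondegeneracy, the unique multipliers.

*The subproblem.* The linear part of (1.3) is at least $-O(1)$ at the null and starting columns. At a node $\nu$ it equals $-Hy_\nu(\pi^\circ)+O(1)$. There are two cases.

If every proper ancestor of $\nu$ is on the path, then $y_\nu(\pi^\circ)=\pi^\circ_{r(\nu)}$. This equals $1+j/(2K)$ for candidates, and is at most $1+(j-1)/(2K)$ for the other such nodes.

Otherwise, the first ancestor of $\nu$ off the path is a candidate or the sibling of a path switch. Its row is unused. Since $0\le\pi^\circ\le2$, formula (2.9) gives $y_\nu(\pi^\circ)\le0$.

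For large $H$, therefore, the linear part at each candidate is smaller by more than $4$ than at every vertex that is not a candidate. Write $x\in X$ as $(1-\theta)x'+\theta x''$, with $x'$ in the hull of the candidates and $x''$ in the hull of the other vertices. Then $|Q(x)-Q(x')|\le4\theta$, so $x'$ is strictly better than $x$ if $\theta>0$. All minimizers thus lie in the hull of the candidates.

If there is one candidate, it is chosen. If there are two, they are the switches of a word $v$ of some length $t$. The function $Q$ is convex, nonnegative and zero at both, so it vanishes on the segment between them. Step 4 therefore selects a switch $(v,s)$ with

$$s\,\big[\,2y_v(\pi)+\pi_{(2t+1,1)}-\pi_{(2t+1,-1)}\big]\ge0. \tag{2.11}$$

This choice does not depend on $P$. Setting $a_{t+1}=s$ proves (i).

The difference of the two prices in (2.11) is the difference of the estimates at two basic starting columns, where $Q=0$. The null column and $v$ are also basic. If $\varepsilon_i\le\varepsilon$, then (2.10) shows that the bracket in (2.11) is within $6\varepsilon$ of $E_Pz_v$. At this iteration $i=3K+2t+2\le5K$. This proves (ii). ∎

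**Proof of Theorem 1.** Take $B=\lfloor\sqrt k/3\rfloor$, $K=B(B+1)$ and $\eta=6\varepsilon\le1/16$. Then $5K\le k$ and $11K+17\le3k$. Use the program of Lemma 2 and the prior of Lemma 1.

By (i), the leaf is a function of the observations and the estimator's randomness. By (ii), it is $\eta$-admissible on the event in (2.3). For small $c_0$ we have $N\le B/(4224\eta)$, so Lemma 1 gives (2.3). ∎

The exponent of $k$ cannot be improved. Bassily et al. [1] estimate the means of $k$ adaptively chosen $[0,1]$-valued functions, all within $\varepsilon$ with probability $1-\beta$, from $\sqrt k\,\varepsilon^{-2}\operatorname{polylog}(k/(\varepsilon\beta))$ observations. The functions may be chosen with knowledge of the distribution, so their procedure can serve in Step 2. For fixed $\varepsilon\le1/100$ and fixed confidence, the worst-case sample size is thus $\sqrt k$ up to logarithmic factors.

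We turn to the role of the dimension, which grows with $k$ in Theorem 1. Assumption 3 of [8, Theorem 1] asks for nearly optimal subproblem solutions only along a subsequence. It therefore permits any choice of finitely many initial points. Accordingly, replace Step 4 by a *selection rule*: a randomized procedure that may know the distribution, but learns about the observations only through the estimates.

**Theorem 2.** *Consider the recourse function (2.2) on $X=[0,1]^n$. Suppose that*

1. *$k\ge1$, $0<\varepsilon\le1/600$ and $n\ge C_0\log(k/\varepsilon)$;*
2. *$N\le c_0\min\{\sqrt k/\varepsilon,\ n/\varepsilon^2\}$.*

*Then for every estimator there are a distribution of $w$ and a selection rule such that, with probability greater than $1/20$, one of the first $k$ selected points receives an initial estimate with error greater than $\varepsilon$.*

**Proof.** Assume that some estimator has failure probability at most $1/20$ for all distributions and rules. Put

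$$\alpha=100\varepsilon\le1/6,\qquad U=\max\{100N,\lceil\varepsilon^{-2}\rceil\},\qquad J=\lceil64U^5e^{2\alpha^2U}\rceil.$$

For $c_0\le10^{-8}$ we have $2\alpha^2U\le n/50+4\cdot10^4$ and $U\le(n+2)/\varepsilon^2$. Assumption 1 then gives $kJ\le e^{n/8}$. Choose distinct points $\xi_{tj}\in\Xi$ for $t\le k$ and $j\le J$.

*The distribution.* A *record* consists of a parameter $p$, uniform on $[-\alpha,\alpha]$, and signs $z_1,\dots,z_U$ that are conditionally independent with mean $p$. Draw an independent record for each pair $(t,j)$.

Scenario $u\in\{1,\dots,U\}$ has $w_{\xi_{tj}}=(1+z_u)/2$, with $z_u$ taken from record $(t,j)$. Its other coordinates are zero. Let $w$ be uniform on these $U$ scenarios. Then $2Q(\xi_{tj})-1$ is the average $\bar z$ of the signs in the record. Let $\mathcal S$ be the set of indices that occur in the sample, so $|\mathcal S|\le N$.

For $I\subset\{1,\dots,U\}$, give a record the weight

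$$\omega_I=\frac{\mathbf 1\{\sum_{u\in I}z_u\in\{0,1\}\}}{\mathbf P(\sum_{u\in I}z_u\in\{0,1\}\mid p)}.$$

With $m=|I|$, the denominator equals

$$\binom m{\lceil m/2\rceil}2^{-m}(1+p)^{\lceil m/2\rceil}(1-p)^{\lfloor m/2\rfloor}\ \ge\ \frac{e^{-\alpha^2m}}{2(m+1)}.$$

Thus $E\omega_I=1$ and $0\le\omega_I\le\omega^*:=4Ue^{\alpha^2U}$. Moreover,

$$\omega_I\prod_{u\in I}(1+pz_u)\quad\text{does not depend on }p. \tag{2.12}$$

Let $f_I$ be functions of a record with values in $[0,2\omega^*]$. Hoeffding's lemma and the maximal inequality for $2^{U+1}$ subgaussian variables give, for each $t$,

$$E\max_I\Big|\frac1J\sum_jf_I(\text{record }(t,j))-Ef_I\Big|\le\omega^*\sqrt{\frac{2(U+1)}J}\le\frac1U. \tag{2.13}$$

*The rule.* Every scenario starts with score zero. Let $I_t$ be the set of scenarios whose score exceeds $30\sqrt k$ before round $t$. In round $t$, choose $j_t=j$ with probability proportional to the weight $\omega_{tj}$ of record $(t,j)$ for the set $I_t$. If all weights vanish, choose uniformly. Submit $\xi_{tj_t}$.

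Let $\hat Q$ be the estimate returned, and let $g$ be the projection of $2\hat Q-1$ on $[-\alpha,\alpha]$. Using the selected record, add to the score of each $u\notin I_t$ the amount

$$\varphi(p,g)\,\frac{z_u}{1+pz_u},\qquad\text{where}\quad\varphi(p,g)=\frac{(\alpha^2-p^2)(3g/2-p)}{\alpha^3}. \tag{2.14}$$

Its absolute value is at most $\frac52\cdot\frac65=3$. Scores in $I_t$ stay unchanged.

For each realization of the records this is a selection rule. Hence the estimator also fails with probability at most $1/20$ when the records are random.

*Few scenarios enter $I_t$.* Condition on the sample indices and let $u\notin\mathcal S$. If $u\notin I_t$, then neither the past, nor $j_t$, nor $g$ uses the signs of $u$ in round $t$. Since $E[z_u/(1+pz_u)\mid p]=0$, the score of $u$ is a martingale with increments bounded by $3$. By Kolmogorov's inequality it ever exceeds $30\sqrt k$ with probability at most $1/100$. Therefore

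$$E|I_t|\le N+U/100\le U/50. \tag{2.15}$$

*The estimate is close to $p$.* Fix $t$. For random variables $Y_1,\dots,Y_J$ write $E^*Y=E[J^{-1}\sum_j\omega_{tj}Y_j]$. The $\ell_1$-distance between the selection probabilities and the numbers $\omega_{tj}/J$ is $|1-J^{-1}\sum_j\omega_{tj}|$. So (2.13) gives

$$|EY_{j_t}-E^*Y|\le\max_j\|Y_j\|_\infty/U. \tag{2.16}$$

For fixed $I$, weighting by $\omega_I$ leaves the signs outside $I$ conditionally independent with mean $p$, and forces the sum inside $I$ to be $0$ or $1$. Hence

$$E[\omega_I|\bar z-p|]\le U^{-1/2}+(1+\alpha|I|)/U.$$

Apply (2.16), then (2.13) with $f_I=\omega_I|\bar z-p|$, and then (2.15). For the selected record we obtain

$$E|\bar z-p|\le U^{-1/2}+4/U+\alpha/50\le\alpha/25.$$

We always have $|g-p|\le2\alpha$, and an accurate estimate gives $|g-p|\le2\varepsilon+|\bar z-p|$. Consequently

$$E|g-p|\le2\varepsilon+\alpha/25+2\alpha/20=0.16\,\alpha. \tag{2.17}$$

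*The sample gains score.* Let $g_j$ be the value of $g$, and $Z_j$ the total increment (2.14) over $\mathcal S\setminus I_t$, that would result from choosing $j$.

Fix $j$. Condition on the sample indices, the observations, the estimator's randomness, and the records and choices of earlier rounds. These determine $I_t$ and $g_j$. Condition also on the signs of $I_t$ in record $(t,j)$. The parameter of that record then has density proportional to $\prod_{u\in\mathcal S\cup I_t}(1+pz_u)$ on $[-\alpha,\alpha]$.

By (2.12), multiplication by $\omega_{tj}$ turns this density into a nonnegative constant times

$$\ell(p)=\prod_{u\in\mathcal S\setminus I_t}(1+pz_u).$$

Now $Z_j=\varphi(p,g_j)\,\ell'(p)/\ell(p)$, and $\varphi$ vanishes at $p=\pm\alpha$. Furthermore,

$$-\frac{\partial\varphi}{\partial p}=\frac{\alpha^2+3p(g-p)}{\alpha^3}\ge\frac1\alpha\Big(1-\frac{3|g-p|}\alpha\Big).$$

Integration by parts gives $E^*Z\ge\alpha^{-1}E^*(1-3|g-p|/\alpha)$. The expression in parentheses has absolute value at most $5$, and $|Z_j|\le3N$. By (2.16) and (2.17),

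$$EZ_{j_t}\ge\frac{0.52-5/U}\alpha-\frac{3N}U\ge\frac1{2\alpha}.$$

After $k$ rounds the expected total score of $\mathcal S$ is at least $k/(2\alpha)$. No score exceeds $30\sqrt k+3\le33\sqrt k$. Hence $N\ge\sqrt k/(6600\varepsilon)$, contrary to assumption 2. ∎

Hoeffding's inequality on a grid of mesh $\varepsilon/16$ shows that ordinary averages of $O(n\varepsilon^{-2}\log(1/\varepsilon))$ observations are $\varepsilon$-accurate on the whole cube with probability at least $19/20$. Within the range of Theorem 2, therefore, $k=\lceil n^2/\varepsilon^2\rceil$ adaptively selected points already require as many observations as the whole function, up to a factor $O(\log(1/\varepsilon))$.

## 3. EXTENSION

Lemma 1 uses neither convexity nor linear programming. It applies to the general task of estimating $Ef(x,w)$ at successively chosen points.

**Theorem 1a.** *Let $k\ge C_0$ and $0<\varepsilon\le1/32$. There are a finite sample space, a prior on its distributions, and a deterministic rule that chooses at most $k$ functions with values in $[0,1]$ from the preceding estimates alone, with the following property. An estimator that knows the prior and the rule, and has $N\le c_0\sqrt k/\varepsilon$ observations, estimates all the chosen means within $\varepsilon$ with probability at most $C_0/\sqrt k$.*

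**Proof.** Take $B=\lfloor\sqrt k\rfloor-1$ and $\eta=2\varepsilon$ in Lemma 1, so that $K\le k$. Start at the empty word. At a word $v$, ask for the mean of $(1+z_v)/2$. Append $1$ if the estimate is at least $1/2$, and $-1$ otherwise. If all estimates are accurate, the resulting leaf is $\eta$-admissible. Lemma 1 bounds the probability of this event. ∎

Together with [1], this shows that the worst-case sample size in Elder's Bayesian model, over all finite domains and at fixed small accuracy, is $\sqrt k$ up to logarithmic factors. It also exhibits a search problem, finding an admissible leaf, that is solved by $k$ statistical queries of tolerance $\varepsilon$ in the sense of Kearns [11], but needs $\Omega(\sqrt k/\varepsilon)$ observations by any method.

We close with three limitations.

a) **Size of the instances.** In Theorems 1 and 1a an observation has exponentially many coordinates in $k$. In Theorem 1, $X$ also has exponentially many vertices. The second stage in Theorem 2 is exponential in $n$. Some growth is unavoidable: for observations of $d$ bits, about $\sqrt d\log k$ of them suffice at fixed accuracy [1]. We do not know whether Theorem 1a holds with $d$ polynomial in $k$.

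b) **Knowledge of the distribution.** The selection rule of Theorem 2 uses the distribution. We have not proved the bound $n/\varepsilon^2$ for a public rule or for exact subproblems.

c) **Accuracy and optimality.** The theorems concern the accuracy condition (2.1) over a finite run. They cover every schedule for enlarging the sample, since the estimator may receive all its observations at the start. They are consistent with the asymptotic convergence proved in [8], and they do not give a lower bound for finding a good decision. A method whose sample size is to avoid these worst-case bounds must, however, tolerate some inaccurate grid values or change the way its points are generated.
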